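# The Exact Approximability of Roadside Advertisement Placement under Non-Monotone Detour Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the advertisement model of Zheng and Wu, a shopkeeper places at most $k$ Roadside Access Points (RAPs). Drivers follow fixed shortest paths, and each responds only to the first RAP met, according to a utility function $\varphi$ of the detour distance to the shop. When $\varphi$ is not non-increasing, an early RAP can spoil a later one. We ask how the best possible approximation ratio depends on the shape of $\varphi$. We answer this question for every nonzero $\varphi$ that is continuous up to a cutoff $D$ and vanishes beyond it. Only the dip ratio $\lambda=\inf_{x\le y}\varphi(x)/\varphi(y)$ matters. Unless P = NP, the best polynomial-time ratio is exactly $\lambda$ for $\lambda\le\lambda^*\approx0.592$. For larger $\lambda$, it is the root $r\ge 1/e$ of $\lambda r+(1-\lambda)r\ln r=\lambda-1/e$. A deterministic algorithm attains this ratio, and the hardness holds even with two-way streets and unique shortest paths. On the unit two-way Manhattan grid, concave utilities admit a ratio that degrades only logarithmically in $1/\lambda$.

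**Index Terms**—Advertisement placement, flow interception, non-submodular optimization, approximation threshold.

## 1 Introduction

Zheng and Wu [1] study a shopkeeper who advertises to passing vehicles through Roadside Access Points (RAPs). A driver decides whether to visit the shop on receiving the first advertisement, and the chance of a visit is a function $\varphi$ of the detour needed at that point. If $\varphi$ is non-increasing, the objective is submodular and the greedy algorithm has ratio $1-1/e$. They also observe that $\varphi$ may dip at small detours, because a driver who routinely passes the shop can postpone the visit. Their experiments include a sine-shaped utility with such a dip.

A dip changes the nature of the problem. Suppose that a route visits $u$ and then $v$, and that an advertisement works better at $v$. A RAP placed at $u$, perhaps to serve other traffic, now *blocks* the one at $v$. The objective need not be submodular or even monotone, so the guarantees in [1] do not apply in general. This paper asks: **given the utility function, what is the best ratio that a polynomial-time algorithm can guarantee?**

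One might expect the answer to depend on the slope of $\varphi$ or on its number of humps. One might also expect the loss from blocking to multiply the loss $1-1/e$ from the budget. Neither is true. The answer is an explicit function $\rho(\lambda)$ of the relative height $\lambda$ of the deepest dip. A dip of 40% only lowers the ratio from $0.632$ to $0.593$. Below $\lambda^*\approx0.592$, the ratio is exactly $\lambda$, with no further factor.

Our contributions concern fixed routes and utilities that are continuous on $[0,D]$ and zero afterwards:

- For each such utility, we prove that any ratio above $\rho(\lambda)$ is NP-hard to achieve. In particular, the sine utility of [1] admits no constant ratio unless P = NP.
- We give a deterministic polynomial-time algorithm with ratio $\rho(\lambda)$. In contrast, the naive greedy algorithm has ratio $O(1/k)$ under any dip, however shallow.
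- For concave utilities on the unit two-way Manhattan grid, we obtain the ratio $\Omega(1/(1+\log\min\{1/\lambda,D\}))$ when $D\ge2$.

Section 2 reviews earlier work, and Section 3 defines the model and the threshold. Section 4 proves the hardness, and Section 5 presents the algorithm. Section 6 treats the Manhattan grid. Section 7 evaluates the bounds numerically, and Section 8 concludes.

## 2 Related Work

Placing facilities to intercept traffic goes back to Hodgson [2] and Berman, Larson, and Fouska [3]. Berman, Bertsimas, and Larson [4] added deviations from the planned route. With a non-increasing utility, RAP placement is a case of the location problem for which Cornuéjols, Fisher, and Nemhauser [5] proved the greedy ratio $1-1/e$.

For non-submodular objectives, Zheng and Wu [1] use the supermodular degree $\Delta$ of Feldman and Izsak [6]. They obtain the ratio $1-e^{-1/(\Delta+1)}$ in time exponential in $\Delta$, assuming a monotone objective. Another option is the sandwich method of Lu, Chen, and Lakshmanan [7]. Running greedy with the least non-increasing majorant of $\varphi$ gives $\lambda(1-1/e)$. This is the best guarantee in terms of $\lambda$ that we know how to derive from earlier work. Horel and Singer [8] showed that closeness to a submodular function is not enough for a constant ratio under value-oracle access alone.

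The first-RAP rule resembles assortment optimization under ranking preferences, in which a customer buys the first offered product on a list. Aouad et al. [9] used blocking to prove that problem hard, by reduction from independent set. They and Berbeglia and Joret [10] also gave guarantees that are logarithmic in the price spread. These guarantees need each product to have a single price, whereas the value of an intersection depends on the flow. Our hardness shows that a logarithmic guarantee fails on general street networks. Section 6 recovers one on the grid by adapting their thresholding idea.

The closest work in method is that of Dudycz et al. [11] and Barman, Fawzi, and Fermé [12]. They match LP rounding with extensions of Feige's reduction [13] to obtain exact thresholds for concave coverage. Their objectives are monotone, submodular, and independent of order. We follow the same plan and use Feige's partition gadget. What is new here is the identification of the two extremal ordered configurations, the matching rounding inequality, and the realization of these configurations by detours for a prescribed $\varphi$. The realization uses a standard expander-walk estimate, in the spirit of [14].

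## 3 Model and Formulation

### 3.1 Graph and Notations

The streets form a strongly connected directed graph on a set $V$ of intersections, with positive lengths and shortest-path distance $d$. The shop is $s\in V$. A traffic flow $T$ has a weight $\alpha_T>0$ and follows a fixed shortest path to its destination $j$. Its detour at an intersection $v\in T$ is

$$d_T(v)=d(v,s)+d(s,j)-d(v,j).$$

Detours never decrease along a route [1]. Indeed, if $u$ precedes $v$, then $d_T(v)-d_T(u)=d(u,v)+d(v,s)-d(u,s)\ge0$. We write $[n]=\{1,\dots,n\}$.

### 3.2 Driver Attraction Model

**Definition 1.** A utility $\varphi:[0,\infty)\to[0,\infty)$ is *admissible* if it is not identically zero and, for some rational $D>0$, it is continuous on $[0,D]$ and zero on $(D,\infty)$. Its *dip ratio* is

$$\lambda=\inf\{\varphi(x)/\varphi(y):0\le x\le y,\ \varphi(y)>0\}\in[0,1].$$

The threshold and decreasing utilities of [1] have $\lambda=1$, and the sine utility has $\lambda=0$. The raised sine $\lambda+(1-\lambda)\sin(\pi t/D)$ on $[0,D]$ has dip ratio $\lambda$.

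Let $g_T(v)=\varphi(d_T(v))$. Then

$$g_T(u)\ge\lambda\, g_T(v)\quad\text{whenever $u$ precedes $v$ on $T$.}\tag{1}$$

Algorithms receive the values $g_T(v)$ with the input. Irrational values can be rounded at an arbitrarily small loss.

### 3.3 Problem Formulation

For $S\subseteq V$, let $f_T(S)$ be the value of $g_T$ at the first member of $S$ on $T$, or zero if there is none. The RAP placement problem is

$$\text{maximize}\quad f(S)=\sum\nolimits_T\alpha_Tf_T(S)\qquad\text{s.t.}\quad |S|\le k.$$

We denote its optimum by OPT.

**Definition 2.** Let $\rho(0)=0$. For $0<\lambda\le1$, let

$$\rho(\lambda)=\min\Big\{\lambda,\ \min_{0\le\beta\le1}h(\beta)\Big\},\qquad h(\beta)=\frac{\lambda+(1-\lambda)e^{-\beta}-e^{-1}}{1-(1-\lambda)\beta}.$$

**Theorem 1.** Let $\lambda^*\approx0.5924$ be the unique root in $(1/e,1)$ of $\lambda(1-\lambda)(1-\ln\lambda)=1/e$. If $\lambda\le\lambda^*$, then $\rho(\lambda)=\lambda$. Otherwise, $\rho(\lambda)$ is the unique $r\in[1/e,1]$ with

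$$\lambda r+(1-\lambda)r\ln r=\lambda-1/e.\tag{2}$$

*Proof:* Let $\lambda>0$ and $r\in[1/e,1]$, and write $\psi(r)$ for the left side of Eq. 2. The inequality $h(\beta)\ge r$ is equivalent to

$$(1-\lambda)(e^{-\beta}+r\beta)\ge r-\lambda+1/e.$$

The left side is minimized at $\beta=-\ln r\in[0,1]$. Hence $\min h\ge r$ if and only if $\psi(r)\le\lambda-1/e$. The function $\psi$ is strictly increasing on $[1/e,1]$, and $\psi(1/e)\le\lambda-1/e<\psi(1)$. So $\min h$ is the root of Eq. 2.

It follows that $\lambda\le\min h$ when $\lambda\le1/e$. For larger $\lambda$, this holds exactly when $\psi(\lambda)\le\lambda-1/e$, that is, when $(1-\lambda)(\lambda-\lambda\ln\lambda)\ge1/e$. This product is log-concave on $(0,1)$, exceeds $1/e$ at $\lambda=1/e$, and vanishes at $\lambda=1$. It therefore takes the value $1/e$ exactly once in between. ■

## 4 Problem Analysis

We begin with the hardness, in which the utility is fixed in advance.

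**Theorem 2.** Let $\varphi$ be admissible with dip ratio $\lambda$, and let $\varepsilon>0$. It is NP-hard to approximate RAP placement with utility $\varphi$ within $\rho(\lambda)+\varepsilon$. This holds even if all streets are two-way, all flows have weight one, and every route is the unique shortest path between its ends.

We first prove hardness for abstract lists, and then turn the lists into routes.

### 4.1 Hardness for Lists

A *list instance* has a set $C$ of candidates, a budget $k_0$, and a multiset of lists. A list is a sequence of candidates, possibly empty and possibly with repetitions. Each entry is *low*, with value $\lambda$, or *high*, with value $1$. In every list, the low entries come first.

A *solution* is a vector $p\in[0,1]^C$ with $\sum_cp_c\le k_0$. Choose a uniformly random list, and open each entry $c$ independently with probability $p_c$. Let $\Phi(p)$ be the expected value of the first open entry, counting zero if none is open.

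**Lemma 1.** For $\lambda\in[0,1]$ and $\varepsilon>0$, there are constants $Y>0$, $N$, and $\Gamma$ with the following property. For instances with at most $N$ entries per list and at most $\Gamma$ entries per candidate, it is NP-hard to distinguish these cases:

- (Yes) Some $0/1$ solution has $\Phi(p)\ge Y$.
- (No) Every solution has $\Phi(p)\le(\rho(\lambda)+\varepsilon)Y$.

*Proof:* We use the following standard consequence of the PCP theorem and parallel repetition [13, 15, 16]. A Label Cover instance is a biregular bipartite graph with sides $U$ and $Z$, and a map $\pi_e:[L]\to[R]$ for each edge $e$. A labeling satisfies $e=uz$ if $\pi_e$ maps the label of $u$ to the label of $z$. For every $\delta>0$, it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a $\delta$ fraction of the edges. The numbers $L$ and $R$ and both degrees depend only on $\delta$.

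*Construction.* Fix integers $1\le b<m$ and a surjection $\chi:[m]\to[q]$, to be chosen below. Let $C=U\times[L]$ and $k_0=|U|$. There is one list for each choice of a vertex $z\in Z$, a sequence of edges $e_i=u_iz$ for $i\in[m]$, and a map $\omega:[R]\to[q]$. The edges may repeat.

The list consists of $m$ consecutive blocks. Block $i$ holds the candidates $(u_i,a)$ with $\omega(\pi_{e_i}(a))=\chi(i)$. The first $b$ blocks are low and the rest are high. List lengths and numbers of occurrences are bounded by constants.

*Completeness.* Select the candidates given by a satisfying labeling. Block $i$ has an open entry exactly when $\chi(i)$ equals the image under $\omega$ of the label of $z$. This image is uniform in $[q]$. Thus $\Phi(p)=Y$, where $Y$ is the average, over $c\in[q]$, of the value of the first block $i$ with $\chi(i)=c$.

*Soundness.* Fix a solution $p$ in the No case. Independently for each block, draw $A_i\subseteq[L]$ by including each $a$ independently with probability $p_{(u_i,a)}$. Put $B_i=\pi_{e_i}(A_i)$. Block $i$ is *hit*, meaning that it has an open entry, exactly when $\chi(i)\in\omega(B_i)$. Given $z$, the sets $B_i$ are independent and identically distributed. By regularity, $\mathbb E|A_i|\le1$.

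We claim that

$$\Pr[B_1\cap B_2\ne\emptyset]\le3\delta^{1/3}.\tag{3}$$

To see this, draw such a set for each $u\in U$, and label $u$ by a random member of it. For each $z$, choose a random incident edge, draw a fresh set for its other end, and label $z$ by the projection of a random member. Empty sets give arbitrary labels. A random edge is then satisfied with probability at least

$$\delta^{2/3}\Pr\big[B_1\cap B_2\ne\emptyset\ \text{ and }\ |A_1|,|A_2|\le\delta^{-1/3}\big].$$

This quantity is at most $\delta$. By Markov's inequality, each size condition fails with probability at most $\delta^{1/3}$. This proves Eq. 3.

Condition on $z$, the edges, and the sets. If the $B_i$ are pairwise disjoint, the blocks are hit independently, with probabilities $1-(1-1/q)^{|B_i|}$. So giving each block its own independent copy of $\omega$ changes the expected value by at most $3\binom m2\delta^{1/3}$.

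In this modified experiment, given only $z$, the blocks are hit independently with a common probability $\theta_z$. Moreover, $\mathbb E\theta_z\le\mathbb E|B_1|/q\le1/q$. Therefore

$$\Phi(p)\le\mathbb E\,Q(\theta_z)+2m^2\delta^{1/3},\qquad Q(\theta)=\lambda+(1-\lambda)(1-\theta)^b-(1-\theta)^m.\tag{4}$$

Two choices of parameters give the two terms of Definition 2.

*Many low blocks.* Take $b=q^2$ and $m=b+q-1$. Let $\chi(i)=q$ for $i\le b$, and $\chi(b+i)=i$ for $i\in[q-1]$. Then $Y\ge1-1/q$, while for every $\theta$,

$$Q(\theta)\le\lambda+q\theta(1-\theta)^b\le\lambda+1/q.$$

Thus $\mathbb E\,Q(\theta_z)/Y\le\lambda+o(1)$ as $q\to\infty$.

*A partition.* For $\lambda>0$, take $m=q$ and $\chi(i)=i$. Then $Y=1-(1-\lambda)b/m$. We have

$$Q'(\theta)=(1-\theta)^{b-1}\big[m(1-\theta)^{m-b}-(1-\lambda)b\big].$$

The bracket decreases on $[0,1]$ and vanishes at some $\theta_0$. Bernoulli's inequality gives $m(1-1/m)^{m-b}\ge b$, so $\theta_0\ge1/m$. On $[0,\theta_0]$, both factors of $Q'$ are nonnegative and non-increasing. Beyond $\theta_0$, we have $Q'\le0$.

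Hence $Q(\min\{\theta,\theta_0\})$ is a concave, non-decreasing majorant of $Q$. Jensen's inequality yields $\mathbb E\,Q(\theta_z)\le Q(1/m)$. For any $\beta\in[0,1]$, the ratio $Q(1/m)/Y$ tends to $h(\beta)$ as $m\to\infty$ and $b/m\to\beta$.

One of the two choices thus gives $\mathbb E\,Q(\theta_z)\le(\rho(\lambda)+\varepsilon/2)Y$. Finally, choose $\delta$ so that the error in Eq. 4 is at most $\varepsilon Y/2$. ■

### 4.2 From Lists to Streets

The lists overlap in inconsistent orders, so they need not be shortest paths in any graph. We separate them by making many copies of each candidate and wiring the copies through expanders.

**Lemma 2.** For all $K,\gamma\in\mathbb N$ and $\sigma>0$, there are graphs $H_1,\dots,H_K$ on a common finite set $W$, regular of a common degree $\nu$, with two properties. All nontrivial eigenvalues of each random-walk matrix have absolute value at most $\sigma$. The union of the graphs, as a multigraph, has no cycle with at most $\gamma$ edges.

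*Proof:* For every prime $P\equiv1\pmod4$, Lubotzky, Phillips, and Sarnak [17] construct connected $(P+1)$-regular Cayley graphs of arbitrarily large girth whose nontrivial eigenvalues all have absolute value at most $2\sqrt P$. The generating set $\Sigma$ is symmetric and has no involutions.

Let $W$ be the group. Fix $\tau\in\Sigma$, and put $\Sigma_0=\Sigma\setminus\{\tau,\tau^{-1}\}$. Let $H_i$ be the Cayley graph of $\tau^i\Sigma_0\tau^{-i}$. It is isomorphic to that of $\Sigma_0$. Its normalized nontrivial eigenvalues are therefore at most $(2\sqrt P+2)/(P-1)$ in absolute value, which is below $\sigma$ for large $P$.

A cycle with $n\le\gamma$ edges in the union gives a relation

$$\tau^{i_1}a_1\tau^{i_2-i_1}a_2\cdots a_n\tau^{-i_n}=1,\qquad a_l\in\Sigma_0.$$

Since a cycle does not backtrack, $a_{l+1}\ne a_l^{-1}$ whenever $i_{l+1}=i_l$. The word is thus reduced and nonempty, and has length at most $\gamma+(\gamma+1)K$. This is impossible once the original girth is larger. ■

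The next lemma produces prescribed detours.

**Lemma 3.** Let $G'$ be an undirected graph with positive lengths and a multiset of paths, each the unique shortest path between its ends. Suppose that each path $v_1\cdots v_n$ carries numbers $0<t_1<\dots<t_n<D$, where $t_{l+1}-t_l$ is the length of $v_lv_{l+1}$. For each path, add a new destination $j$, joined to $v_n$ by a street of length $2D-t_n$. Add a shop $s$, joined to every other vertex by a street of length $D$. Then $v_1\cdots v_nj$ is the unique shortest path between its ends. Its detour is $t_l$ at $v_l$ and $2D$ at $j$.

*Proof:* Every other vertex is at distance exactly $D$ from $s$. So a path from $v_l$ to $j$ through $s$ has length at least $2D$. A path avoiding $s$ stays in $G'$ until its last street. The unique shortest such path is $v_l\cdots v_nj$, of length $2D-t_l<2D$. The detours follow from their definition. ■

*Proof of Theorem 2:* Take an instance from Lemma 1, applied with $\varepsilon/2$, and fix a small $\xi>0$. By continuity, there are rationals $0<x<y<D$ with $\varphi(y)>0$ and $|\varphi(x)/\varphi(y)-\lambda|<\xi$. Scale $\varphi$ so that $\varphi(y)=1$. Choose a rational $\eta>0$ such that $y+N\eta<D$ and

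$$|\varphi-\lambda|\le\xi\ \text{ on }[x,x+N\eta],\qquad|\varphi-1|\le\xi\ \text{ on }[y,y+N\eta].$$

Give the $l$-th entry of a list the number $t_l=x+l\eta$ if it is low, and $t_l=y+l\eta$ if it is high.

*Streets.* A *link* is a pair of consecutive entries of a list. Each candidate lies in at most $2\Gamma$ links. We can therefore color the links greedily with $K=4\Gamma$ colors so that links sharing a candidate have different colors. Apply Lemma 2 with $\gamma\ge2D/\eta$ and $\sigma=\xi/N^2$. The resulting graphs have constant size.

Let $G'$ have vertex set $C\times W$. Consider a link of color $i$ whose entries $c,c'$ are in positions $l,l+1$. For every ordered pair $w,w'$ adjacent in $H_i$, join $(c,w)$ to $(c',w')$ by a street of length $t_{l+1}-t_l\ge\eta$. If $c=c'$, each such street is created once.

By the coloring, distinct streets at $(c,w)$ project to distinct edges at $w$ in the union of the $H_i$. A cycle of $G'$ thus projects to a closed walk without backtracking. Hence it has more than $\gamma$ streets, and length more than $2D$.

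*Flows.* For a nonempty list $c_1,\dots,c_n$, take every walk $(c_1,w_1)\cdots(c_n,w_n)$ that uses the streets of its links in order. Give each walk multiplicity $\nu^{N-n}$, so that the list yields $|W|\nu^{N-1}$ walks.

Each walk has length less than $D$. It does not backtrack, because consecutive links have different colors. As all cycles are longer than $2D$, the walk is a path and is the unique shortest path between its ends. Lemma 3 turns these paths into unit-weight flows. Set $k=k_0|W|$, and let $\Lambda$ be the number of lists times $|W|\nu^{N-1}$.

*Values.* RAPs at the shop or at destinations neither gain nor block anything. Given $S$ with $|S|\le k$, let $p_c$ be the fraction of $\{c\}\times W$ that lies in $S$. Then $p$ is a solution.

For a random walk of a given list, the first RAP is in position $l$ with probability

$$\langle\mathbf 1,\,M_1P_1M_2\cdots P_{l-1}M_l\mathbf 1\rangle .$$

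Here the inner product is normalized by $|W|$, and the $P_i$ are the random-walk matrices of the links. The diagonal matrix $M_i$ indicates $(c_i,w)\notin S$ for $i<l$, and $(c_l,w)\in S$ for $i=l$.

All these matrices have norm at most one. Replacing one $P_i$ by the matrix that averages over $W$ therefore changes the expression by at most $\sigma$. After all replacements, the expression equals $p_{c_l}\prod_{i<l}(1-p_{c_i})$. Summing over $l$ and averaging over the lists gives

$$|f(S)/\Lambda-\Phi(p)|\le\xi+N^2\sigma=2\xi.$$

In the Yes case, taking all copies of the selected candidates gives $\mathrm{OPT}/\Lambda\ge Y-2\xi$. In the No case, $\mathrm{OPT}/\Lambda\le(\rho(\lambda)+\varepsilon/2)Y+2\xi$. For small $\xi$, the ratio of these bounds is below $\rho(\lambda)+\varepsilon$. ■

## 5 RAP Placement Solutions

### 5.1 Failure of Naive Greedy

The naive greedy algorithm of [1] adds an intersection of largest marginal gain, $k$ times. Its guarantee is lost under even the smallest dip.

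**Theorem 3.** For every fixed admissible $\varphi$ with $\lambda<1$, the worst-case ratio of naive greedy is $O(1/k)$.

*Proof:* Choose $0<x<y<D$ with $\varphi(x)<\varphi(y)$, and scale so that $\varphi(y)=1$. Fix $\mu\in(\varphi(x),1)$. Choose $x=t_1<\dots<t_k<t_{k+1}=y$ with $\varphi(t_i)\le\mu$ for $i\le k$.

Apply Lemma 3 to a path $v_1\cdots v_{k+1}$. One flow of weight one follows the whole path, with detours $t_i$. For each $i\le k$, another flow of weight $(1-\mu)/2$ uses only $v_i$, with detour $y$.

Greedy first selects $v_{k+1}$, since its value is $1$ and every other singleton has value at most $(1+\mu)/2$. From then on, each $v_i$ with $i\le k$ has negative marginal gain, while the $k+1$ destinations have gain zero. Greedy ends with value $1$, but $f(\{v_1,\dots,v_k\})\ge k(1-\mu)/2$. ■

In this example $f$ is not monotone, so the guarantees of [1] based on $\Delta$ do not cover it either.

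### 5.2 Rounding with the Optimal Ratio

We use the standard location LP, which ignores blocking altogether:

$$\begin{aligned}\text{maximize}\quad&\sum\nolimits_T\alpha_T\sum\nolimits_{v\in T}g_T(v)\,y_{T,v}\\ \text{s.t.}\quad&\sum\nolimits_vx_v\le k,\qquad\sum\nolimits_{v\in T}y_{T,v}\le1,\qquad0\le y_{T,v}\le x_v,\qquad 0\le x_v\le1.\end{aligned}\tag{5}$$

Its value is at least OPT, since each flow can be assigned to its first RAP.

A *draw* returns $v$ with probability $x_v/k$, and returns nothing with the remaining probability. Let $\Psi(S,i)$ be the expected value of $f$ after $i$ independent draws are added to $S$. This is computable in polynomial time. Indeed, a prefix $I$ of a route ends up without a RAP with probability $(1-\sum_{v\in I}x_v/k)^i$ if $I\cap S=\emptyset$, and zero otherwise. Differences between consecutive prefixes give the distribution of the first RAP.

**Algorithm 1** Derandomized Draws

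**Input:** The routes, their weights and utility values, and the budget $k\le|V|$.
**Output:** A placement of at most $k$ RAPs.

1. Solve the LP in Eq. 5, and set $S=\emptyset$.
2. For $i=k-1$ down to $0$, replace $S$ by the set $S'$ that maximizes $\Psi(S',i)$ among $S$ and all $S\cup\{v\}$.
3. Return $S$.

**Theorem 4.** For any routes and any nonnegative values $g_T(v)$ that satisfy Eq. 1, Algorithm 1 runs in polynomial time and has approximation ratio $\rho(\lambda)$.

The algorithm does not need to know $\lambda$. Its analysis rests on one inequality.

**Lemma 4.** Let $\lambda>0$, and define

$$F(a,b)=\lambda+(1-\lambda)e^{-b}-e^{-a-b},\qquad M(a,b)=\lambda\min\{1,a+b\}+(1-\lambda)\min\{1,a\}.$$

Then $F(a,b)\ge\rho(\lambda)M(a,b)$ for all $a\in[0,\infty)$ and $b\in[0,\infty]$.

*Proof:* We may assume $a\le1$, since $F$ is non-decreasing in $a$ and $M=1$ for $a\ge1$. The case $a=b=0$ is trivial, and two cases remain.

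- Suppose that $a+b\ge1$. Then $M=\lambda+(1-\lambda)a\le1$ does not depend on $b$. As $F$ is affine in $e^{-b}$, it suffices to check $b=1-a$ and $b=\infty$. We have $F(a,1-a)=h(1-a)M$ and $F(a,\infty)=\lambda\ge\lambda M$.
- Suppose that $c=a+b\in(0,1)$. Let $\kappa(t)=\lambda$ for $t\le b/c$, and $\kappa(t)=1$ otherwise. Then
$$F(a,b)=c\int_0^1\kappa(t)e^{-ct}\,dt\ge c\int_0^1\kappa(t)e^{-t}\,dt=cF(a/c,b/c).$$
Since $M(a,b)=cM(a/c,b/c)$, the first case applies. ■

*Proof of Theorem 4:* The value $\Psi(S,i+1)$ is a weighted average of the values compared in line 2. Hence the output has value at least $\Psi(\emptyset,k)$. It suffices to assume $\lambda>0$ and to show, for a set $S$ of $k$ independent draws and for each flow, that

$$\mathbb E f_T(S)\ge\rho(\lambda)\sum\nolimits_{v\in T}g_T(v)\,y_{T,v}.\tag{6}$$

We first reduce to two utility levels. Let $\bar g(v)$ be the maximum of $g_T$ over $v$ and all later intersections of $T$. By Eq. 1, $g_T(v)=(\lambda+(1-\lambda)c_v)\,\bar g(v)$ for some $c_v\in[0,1]$. Thus

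$$g_T(v)=\int_0^\infty\!\!\int_0^1\mathbf 1[\bar g(v)>t]\,\big(\lambda+(1-\lambda)\mathbf 1[c_v>t']\big)\,dt'\,dt.$$

Each set $\{v:\bar g(v)>t\}$ is a prefix of $T$. With $x$ and $y$ fixed, both sides of Eq. 6 are linear in $g_T$. So we may assume that $g_T=\lambda\mathbf 1_I+(1-\lambda)\mathbf 1_A$, where $I$ is a prefix and $A\subseteq I$.

Let $a=\sum_{v\in A}x_v$ and $b=\sum_{v\in I\setminus A}x_v$. The LP constraints give $\sum_vg_T(v)y_{T,v}\le M(a,b)$.

The set $S$ misses $I\setminus A$ with probability $(1-b/k)^k$, which we write as $e^{-b'}$ with $b'\in[b,\infty]$. It misses $I$ with probability

$$z=(1-(a+b)/k)^k\le(1-a/k)^k(1-b/k)^k\le e^{-a-b'}.$$

If $S$ meets $I$ but misses $I\setminus A$, the first RAP lies in $A$. Consequently,

$$\mathbb E f_T(S)\ge\lambda(1-z)+(1-\lambda)(e^{-b'}-z)\ge F(a,b')\ge\rho(\lambda)M(a,b')\ge\rho(\lambda)M(a,b).$$

This proves Eq. 6. ■

The two endpoints in Lemma 4 are the two constructions in Lemma 1. At $b=\infty$, the flow is almost surely blocked. At $a+b=1$, it suffers from both blocking and being missed. The worst case switches from one to the other at $\lambda^*$.

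**Corollary 1.** Unless P = NP, the approximation threshold of RAP placement with any fixed admissible utility is exactly $\rho(\lambda)$.

## 6 RAP Placement for Manhattan Grid

The networks in Theorem 2 are built from expanders, and a grid behaves better under deep dips. In this section, the streets form a rectangle of $\mathbb Z^2$ with two-way blocks of unit length, and the shop is at the origin. Routes remain fixed, unlike in the Manhattan section of [1].

**Theorem 5.** Let $\varphi$ be admissible and concave on $[0,D]$, with $D\ge2$. Let $J=1+\lfloor\log_2\min\{1/\lambda,D/2\}\rfloor$, where $1/0=\infty$. On the grid, RAP placement has a polynomial-time algorithm with ratio $1/(16J+4)$.

*Proof:* The detour at $v$ toward $j$ is a sum of two terms, one per coordinate. The term of coordinate $c$ is $2\min\{|v_c|,|j_c|\}$ if $v_cj_c>0$, and zero otherwise. In particular, detours are even integers.

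Scale $\varphi$ so that its maximum is $\varphi(t^*)=1$, and put $\hat\varphi(t)=\varphi(\min\{t,t^*\})$. This function is concave, non-decreasing, and at least $\varphi$. For $t\ge2$, we have $\hat\varphi(t)\ge\max\{\lambda,2/D\}>2^{-J}$.

Split the even integers in $[2,D]$ into classes $i\in[J]$ by the condition $2^{-i}<\hat\varphi(t)\le2^{1-i}$. Let $a_i$ and $b_i$ be the least and greatest members of a nonempty class.

For each nonempty class and each of the four half-planes $X=\{v:\pm v_c\ge a_i/4\}$, form a subproblem. It allows RAPs only in $X$, keeps only the flows that end in $X$, and sets utilities to zero at detours above $b_i$.

We claim that this subproblem satisfies Eq. 1 with $1/4$ in place of $\lambda$. Let $u$ precede $v$, with both in $X$ and $d_T(v)\le b_i$. If $d_T(u)\ge t^*$, concavity gives $g_T(u)\ge g_T(v)$. Otherwise, note that $d_T(u)\ge a_i/2$, because $u$ and $j$ both lie in $X$. Hence

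$$g_T(u)\ge\hat\varphi(a_i/2)\ge\hat\varphi(a_i)/2>2^{-i-1}\ge g_T(v)/4.$$

Add one more subproblem, which allows all intersections and keeps only the utilities at detour zero. Its values are non-increasing along every route.

Run Algorithm 1 on each of these at most $4J+1$ subproblems, and return the placement with the largest $f$. By Theorems 1 and 4, each run has ratio at least $\rho(1/4)=1/4$. Also, no subproblem values an allowed placement above $f$.

It remains to show that the optima of the subproblems sum to at least OPT. Take an optimal $S^*$ and a flow of positive value, with first RAP $v$. If its detour is zero, the last subproblem counts this value. Otherwise, the detour lies in some class $i$, and one coordinate contributes at least $a_i/2$ to it. Then $v$ and $j$ lie in a common half-plane $X$ of that class, and $v$ is still the first RAP of $S^*\cap X$ on the route. That subproblem counts the flow's full value. ■

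For the sine utility of [1], this gives the ratio $\Omega(1/\log D)$, with $D$ measured in blocks.

## 7 Evaluations

Our results are worst-case bounds, and we report no trace-driven experiments. Table 1 compares the threshold, computed from Theorem 1, with the sandwich guarantee of Section 2.

TABLE 1
Approximation ratios on general street networks.

| Dip ratio $\lambda$ | 0.25 | 0.5 | 0.6 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| Sandwich, $\lambda(1-1/e)$ | 0.158 | 0.316 | 0.379 | 0.474 | 0.569 | 0.632 |
| Algorithm 1, $\rho(\lambda)$ | 0.250 | 0.500 | 0.593 | 0.610 | 0.624 | 0.632 |

The improvement is a factor of $e/(e-1)\approx1.58$ throughout $0<\lambda\le\lambda^*$. At $\lambda=1$, Theorem 2 shows that the greedy guarantee of [1] is optimal for each non-increasing admissible utility, unless P = NP.

## 8 Conclusions

For fixed routes and any admissible utility, the approximability of RAP placement is determined by the deepest relative dip of the utility. The threshold equals that dip ratio up to $\lambda^*\approx0.592$, and then rises slowly to $1-1/e$. Deterministic rounding of an LP that ignores blocking attains it, and doing better is NP-hard. On the Manhattan grid, concave utilities lose only a logarithmic factor. We do not know whether a similar guarantee holds on all planar two-way networks.
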